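# The least matching error in IDA-PBC: a mountain-pass formula and exact solvability for a class of multi-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural IDA-PBC replaces the matching equations by the minimization of their residual, and postulates that this residual can be made arbitrarily small. We determine the least residual on a prescribed compact convex domain, without requiring the shaped energy to be convex. We treat systems with at least two constant input directions whose unactuated subsystem admits a time-periodic control Lyapunov function. The least residual is the height of the lowest pass that the norm of the unactuated drift offers between the target and the outside of the domain. Suppose moreover that the branch of assignable equilibria through the target is regular and linearly stabilizable, and that either there are at least four inputs or the branch projects by an injective immersion to the unactuated coordinates. Then the matching equations have an exact smooth solution if and only if this branch leaves the domain. Thus, in this class, a degree condition of Brockett–Coron type is the only obstruction to static stabilization on the domain. The formula fails for one input, and it fails for convex energies.

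*Keywords:* Port-Hamiltonian systems; IDA-PBC; approximate matching; semiglobal stabilization; topological obstructions.

## 1. Introduction

Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) stabilizes a plant by making its closed loop a dissipative port-Hamiltonian system [20]. For an underactuated plant, the target system must satisfy the *matching equations*. Solvability results for these equations rely on special structure and are often local [1, 6, 26]. Every stabilizing static feedback can, under suitable regularity, be rewritten as an IDA-PBC law [20], but this does not tell us when such a feedback exists.

Sanchez-Escalonilla, Zoboli and Jayawardhana [23] minimize the matching residual over neural networks and analyze the resulting closed loop. The idea has since been carried over to periodic orbits [5]. The analysis in [23] rests on the assumption that arbitrarily small residuals are available on the training domain $\mathcal X$. Two questions remain. What is the optimal value of the minimization? When it is zero, is there an exact solution?

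We answer both for systems that read, up to feedback, $\dot y=F(y,w)$, $\dot w=v$, with $w\in\mathbb R^m$ and $m\ge2$. We assume that the $y$-subsystem, driven by $w$, has a time-periodic control Lyapunov function. The domain $\mathcal X$ is compact and convex. The shaped energy has a single critical point but need not be convex. Theorem 1 shows that the least matching error is
$$
\inf_\gamma\ \max_s\|F(\gamma(s))\|,
$$
where $\gamma$ runs over the paths from the target $x^\star$ to the outside of $\mathcal X$. Theorem 2 shows that exact solutions exist precisely when the component of $\{F=0\}$ through $x^\star$ leaves $\mathcal X$. It needs a regularity condition on that component and, for $m\in\{2,3\}$, a condition on its projection.

The necessity of these conditions is a degree argument in the tradition of [4, 8, 14, 16]; see [7, 15] for recent necessary conditions. Our contribution is their sufficiency, for which we know of no earlier counterpart. Backstepping starts from a continuous stabilizing law $w=k(y)$. When there is none, the usual remedies are time-varying [9, 21] or hybrid [24] controllers. The closest static result is that of Coron and Praly [10], who showed by example that an added integrator can make a system locally stabilizable. Here two integrators turn any smooth periodic stabilizer of the $y$-subsystem into a static one on $\mathcal X$, under the conditions of Theorem 2.

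The proof stores a clock in two actuated coordinates, along the valley of a sombrero-shaped energy. Such energies are used for orbital stabilization in [27]. We place the top of the sombrero outside $\mathcal X$ and remove the unwanted critical points along an arc of equilibria. This last step borrows the idea of Morse cancellation [19]. The oscillating correction in Lemma 3 is in the spirit of convex integration [13].

Section 2 fixes the setting. Section 3 derives the two theorems from one existence result, which is proved in Section 4. Section 5 checks the hypotheses for mechanical, triangular and quadratic systems, and shows what fails for one input or a convex energy.

## 2. Preliminaries

**Notations.** Smooth means $C^\infty$, norms are Euclidean, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $e_1$ is the first basis vector of $\mathbb R^m$. We use two standard facts.

- **(F1)** Let a compact invariant set of a smooth vector field on a manifold be asymptotically stable. Then its basin carries a smooth nonnegative function with compact sublevel sets, which vanishes exactly on the set and has negative derivative elsewhere [25, 11].
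- **(F2)** In a connected open subset of $\mathbb R^k$, a compactly supported diffeomorphism sends any given point to any other. If $k\ge2$, the same holds for finite lists of distinct points [18].

### 2.1 Systems with constant input directions

Consider a smooth system
$$
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}
$$
for instance with $f=(J-R)\nabla H$. We assume that $g(x)$ has rank $m<n$ and that its range does not depend on $x$. Choose orthogonal coordinates $x=(y,w)\in\mathbb R^d\times\mathbb R^m$ in which $g^\perp=(I_d\ \ 0)$, and put $F=g^\perp f$. Up to feedback, (1) is
$$
\dot y=F(y,w),\qquad \dot w=v. \tag{2}
$$
The zeros of $F$ are the *assignable equilibria*. We call one *stabilizable* if the pair $(\partial_yF,\partial_wF)$ is stabilizable there.

Fix an assignable equilibrium $x^\star=(y^\star,w^\star)$ and a compact convex set $\mathcal X$ with $x^\star\in\operatorname{int}\mathcal X$. Let $\pi(y,w)=y$ and $\mathcal Y=\pi(\mathcal X)$. The *branch* $\mathcal E$ is the connected component of $\{F=0\}$ through $x^\star$.

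### 2.2 IDA-PBC on a prescribed domain

A *design on* $\mathcal X$ is a triple $(J_d,R_d,H_d)$, smooth on an open set containing $\mathcal X$, such that:

- $J_d=-J_d^\top$ and $R_d=R_d^\top\succ0$;
- some sublevel set $\Omega=\{H_d\le c\}$ is compact, and $H_d<c$ on $\mathcal X$;
- $x^\star$ is the only critical point of $H_d$ in $\Omega$, and the Hessian is positive definite there.

Put $f_d=(J_d-R_d)\nabla H_d$ and $\mu=g^\perp(f_d-f)$. The *matching error* is $\max_\Omega\|\mu\|$, and the design is *exact* if this error is zero. In that case the law $u=(g^\top g)^{-1}g^\top(f_d-f)$ gives $\dot x=f_d$ on $\Omega$. It makes $x^\star$ locally exponentially stable, with $\Omega$ in its basin.

For $\epsilon\ge0$, define
$$
h_\epsilon(y,w,p)=p^\top F(y,w)-\epsilon\|p\|=\min_{\|\xi\|\le\epsilon}p^\top(F(y,w)+\xi).
$$
An *$\epsilon$-energy* for a point $\bar x\in\operatorname{int}\mathcal X$ is a smooth function $V$ with a nondegenerate minimum at $\bar x$ and a compact sublevel set $\Omega=\{V\le c\}$, such that $V<c$ on $\mathcal X$ and
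$$
\nabla_wV=0\ \Longrightarrow\ h_\epsilon(y,w,\nabla_yV)<0\qquad\text{on }\Omega\setminus\{\bar x\}. \tag{3}
$$
If $\epsilon=0$, we also require a smooth $v(x)$ and a constant $a>0$ with
$$
\nabla V^\top(F,v)\le-a\|x-\bar x\|^2\quad\text{near }\bar x. \tag{4}
$$
These requirements are invariant under *fibered* changes of coordinates, that is, diffeomorphisms preserving $y$. Indeed, such a change does not alter $\nabla_yV$ at points where $\nabla_wV=0$.

The next result is a version of the known gradient representation of systems with a Lyapunov function [17, 20].

**Proposition 1.** *If $V$ is an $\epsilon$-energy for $x^\star$, there is a design on $\mathcal X$ with $H_d=V$ and matching error at most $\epsilon$.*

*Proof.* We seek a smooth matrix $M=J_d-R_d$ near $\Omega$ with $M+M^\top\prec0$ and $\|g^\perp M\nabla V-F\|\le\epsilon$. Both conditions are convex in $M$, so a partition of unity reduces the problem to a local one.

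Near a point of $\Omega\setminus\{x^\star\}$, condition (3) gives $p:=\nabla V\ne0$. It also gives constants $\xi,v$ with $\|\xi\|\le\epsilon$ such that $Z=(F+\xi,v)$ satisfies $p^\top Z<0$. Take
$$
M=\|p\|^{-2}\big(Zp^\top-pZ^\top+(p^\top Z)I\big),
$$
for which $Mp=Z$.

Near $x^\star$, take $M=-I$ if $\epsilon>0$. If $\epsilon=0$, then (4) forces $Z=(F,v)$ to vanish at $x^\star$. Since $\nabla V$ is a local coordinate system, $Z=M\nabla V$ for a smooth $M$. The quadratic terms of (4) give $M+M^\top\prec0$ at $x^\star$, and hence nearby. ∎

### 2.3 Periodic control Lyapunov functions

Let $\mathcal K\subset\mathbb R^d$ be compact. An *$\epsilon$-periodic control Lyapunov function* ($\epsilon$-PCLF) for $\bar y$ on $\mathcal K$ is a smooth $W\ge0$, defined on an open subset of $\mathbb R^d\times\mathbb T$, with the following properties. It vanishes exactly on $\{\bar y\}\times\mathbb T$. Some set $\{W\le c\}$ is compact, with $W<c$ on $\mathcal K\times\mathbb T$. Finally, on $\{0<W\le c\}$,
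$$
\partial_\theta W\ge0\ \Longrightarrow\ h_\epsilon(y,w,\nabla_yW)<0\ \text{ for some }w\in\mathbb R^m. \tag{5}
$$

**Standing assumption 1.** There is a $0$-PCLF for $y^\star$ on $\mathcal Y$.

This is a controllability hypothesis on $\dot y=F(y,w)$, and it asks for no continuous choice of $w$. By (F1), it holds if a smooth periodic law $w=k(y,t)$ makes $y^\star$ asymptotically stable and attracts $\mathcal Y$ from every initial time. It also holds if a smooth, proper, positive definite $W(y)$ satisfies $\inf_w\nabla W^\top F<0$ off $y^\star$. Section 5 gives algebraic tests.

## 3. Solvability of the matching equations

Define the mountain-pass value
$$
\epsilon^\star=\inf_\gamma\ \max_{s\in[0,1]}\|F(\gamma(s))\|, \tag{6}
$$
where $\gamma$ ranges over the continuous paths joining $x^\star$ to a point outside $\mathcal X$. We begin with the obstruction. It holds for every $m\ge1$ and does not use Standing assumption 1.

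**Proposition 2.** *Let $\mathcal B$ be a compact neighborhood of $x^\star$. Let $Z$ be a continuous vector field on $\mathcal B$ whose only zero is $x^\star$, with nonzero index. If $\|g^\perp Z-F\|\le\epsilon$ on $\mathcal B$, then the component of $x^\star$ in $\mathcal S=\{x\in\mathcal B:\|F(x)\|\le\epsilon\}$ meets $\partial\mathcal B$.*

*Proof.* Suppose not. A component of a compact metric space is the intersection of the open and closed sets containing it. Hence there is an open $O\ni x^\star$ with $\overline O\subset\operatorname{int}\mathcal B$ and $\partial O\cap\mathcal S=\emptyset$.

On $\partial O$ we have $g^\perp Z\ne0$. So the linear homotopy from $Z$ to $(g^\perp Z,e_1)$ has no zero on $\partial O$. The second field vanishes nowhere, and therefore $Z$ has degree zero on $O$. This contradicts the assumption on the index. ∎

The converse direction rests on the following result, proved in Section 4.

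**Proposition 3.** *Let $m\ge2$. Let $\gamma(s)=(y(s),w(s))$, $s\in[0,1]$, be a smooth embedded arc with $\gamma(0)\notin\mathcal X$ and $\gamma(1)\in\operatorname{int}\mathcal X$. Assume that there is an $\epsilon$-PCLF for $y(1)$ on $\mathcal Y\cup y([0,1])$, and that one of the following holds:*

- *(a) $\epsilon>0$, $\|F\|<\epsilon$ along $\gamma$, and $y(\cdot)$ is an embedding;*
- *(b) $\epsilon=0$, $\gamma$ consists of stabilizable equilibria, and either $m\ge4$ or $y(\cdot)$ is an embedding.*

*Then there is an $\epsilon$-energy for $\gamma(1)$.*

We can now compute the optimal value of the approximate matching problem.

**Theorem 1.** *Let $m\ge2$ and let Standing assumption 1 hold. The infimum of the matching error over all designs on $\mathcal X$ equals $\epsilon^\star$. It is zero if and only if $\mathcal E$ is not contained in $\operatorname{int}\mathcal X$.*

*Proof. Lower bound.* Let a design satisfy $\|\mu\|\le\epsilon$ on $\mathcal X$. The only zero of $f_d$ in $\mathcal X$ is $x^\star$, and its Jacobian there is Hurwitz. By Proposition 2, a connected subset of $\{\|F\|\le\epsilon\}$ joins $x^\star$ to $\partial\mathcal X$. For every $\epsilon'>\epsilon$, the component of $x^\star$ in the open set $\{\|F\|<\epsilon'\}$ thus contains a point outside $\mathcal X$. This component is path connected, so $\epsilon^\star\le\epsilon$.

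*Upper bound.* Let $\epsilon>\epsilon^\star$ and $\mathcal U=\{\|F\|<\epsilon\}$. Let $\mathcal U_1$ be the component of $x^\star$ in $\mathcal U\cap\operatorname{int}\mathcal X$. Take a path in $\mathcal U$ from $x^\star$ to the outside of $\mathcal X$, and a ball in $\mathcal U$ centered at its first point on $\partial\mathcal X$. Choose the ball so small that the given PCLF satisfies $W<c$ over its projection. The ball contains points $x_1\in\mathcal U_1$ and $x_0\notin\mathcal X$ with $\pi(x_0)\ne\pi(x_1)$. Let $\gamma$ be the segment from $x_0$ to $x_1$.

By (F2), there are diffeomorphisms $\psi$ and $\psi_1$, compactly supported in $\mathcal U_1$ and $\pi(\mathcal U_1)$ respectively, with
$$
\psi(x^\star)=x_1,\qquad \psi_1(\pi(x_1))=y^\star .
$$
They preserve $\mathcal X$ and $\mathcal Y$. On $\mathcal U$ we have $h_\epsilon(y,w,p)<0$ for *every* $p\ne0$. Hence $W(\psi_1(y),\theta)$ is an $\epsilon$-PCLF for $\pi(x_1)$ on $\mathcal Y\cup\pi(\gamma)$.

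Proposition 3(a) gives an $\epsilon$-energy $V$ for $x_1$. By the same property of $\mathcal U$, the function $V\circ\psi$ is an $\epsilon$-energy for $x^\star$. Proposition 1 now gives a design with error at most $\epsilon$.

*Vanishing.* If $\epsilon^\star=0$, the components of $x^\star$ in the sets $\mathcal X\cap\{\|F\|\le1/k\}$ are nested continua that meet $\partial\mathcal X$. Their intersection is a connected subset of $\mathcal E$ that meets $\partial\mathcal X$. Conversely, if $\mathcal E\not\subset\operatorname{int}\mathcal X$, then for each $\epsilon>0$ the component of $x^\star$ in $\{\|F\|<\epsilon\}$ leaves $\mathcal X$. ∎

The proof shows that the value is the same if the error is measured on $\mathcal X$ only. We turn to exact solutions.

**Theorem 2.** *Let $m\ge2$, let Standing assumption 1 hold, and suppose that:*

- *(i) $F$ has rank $d$ along $\mathcal E$, and the points of $\mathcal E$ are stabilizable, except possibly for a closed discrete set not containing $x^\star$;*
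- *(ii) either $m\ge4$, or $\pi|_{\mathcal E}$ is an injective immersion.*

*Then the following are equivalent:*

1. *There is an exact design on $\mathcal X$.*
2. *A locally Lipschitz static feedback makes $x^\star$ asymptotically stable with $\mathcal X$ in its basin.*
3. *The branch $\mathcal E$ is not contained in $\mathcal X$.*

*Proof.* The implication $1\Rightarrow2$ was noted in Section 2.2.

For $2\Rightarrow3$, recall that an asymptotically stable equilibrium has index $(-1)^n$ [14, §52]. Apply Proposition 2 to the closed loop, with $\epsilon=0$ and with $\mathcal B$ a compact neighborhood of $\mathcal X$ in the basin.

Assume 3. By (i), $\mathcal E$ is a connected manifold of dimension $m\ge2$. Removing the exceptional set leaves it connected, and leaves a point outside $\mathcal X$. So an embedded arc of stabilizable equilibria joins $x^\star$ to the outside of $\mathcal X$. Cut this arc shortly after it first leaves $\mathcal X$, so that $W<c$ over its projection. By (ii), Proposition 3(b) applies, and Proposition 1 gives an exact design. ∎

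**Remark 1.** Under the hypotheses of Theorem 2, arbitrarily accurate matching is hardly more general than exact matching. If it is possible on $\mathcal X$, then $\mathcal E$ reaches $\partial\mathcal X$. Exact designs then exist on every compact convex neighborhood of $x^\star$ contained in $\operatorname{int}\mathcal X$. If Standing assumption 1 holds on every compact set, the plant is semiglobally stabilizable by smooth static feedback if and only if $\mathcal E$ is unbounded.

## 4. The energy function design

This section proves Proposition 3. Write $\gamma(1)=\bar x=(\bar y,\bar w)$.

### 4.1 Straightening the arc

**Lemma 1.** *Let $K(s)\in\mathbb R^{m\times d}$ be smooth, with $v(s):=w'(s)-K(s)y'(s)\ne0$. Suppose that $m\ge4$, or that $m\ge2$ and $y(\cdot)$ is an embedding. Then there are global fibered coordinates in which*
$$
\gamma(s)=(y(s),se_1),\qquad \mathcal X\subset\{w_1>0\},
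$$
*and in which the tangent space to $\{w=se_1\}$ at $\gamma(s)$ is the graph of $K(s)$ in the original coordinates.*

*Proof.* First we choose a unit vector $b\in\mathbb R^m$, parallel to no $v(s)$, such that $(0,b)$ is parallel to no chord or tangent of $\gamma$.

- If $m\ge4$, the excluded directions lie in smooth images of manifolds of dimension at most two. They have measure zero in the sphere.
- If $y(\cdot)$ is an embedding, no chord or tangent has the form $(0,b)$. Apply a rotation of $w$, depending smoothly on $y$, that makes the direction of $v(s)$ constant. This keeps the fibers of $\mathcal X$ convex, and any other direction serves as $b$.

By convexity we may fix the sign of $b$ so that $\mathcal X$ misses the half-line $\gamma(0)-\mathbb R_{\ge0}(0,b)$. Write $x=(z,t)$, with $t=b^\top w$ and $z=(y,w^\perp)$, where $w^\perp$ is the component orthogonal to $b$. The projected arc $z(s)$ is embedded.

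Choose a smooth $c(s)\in\mathbb R^m$ with $c^\top v=c^\top b=1$. The covector $\omega_s=c(s)^\top(dw-K(s)dy)$ takes the value $1$ on both $\gamma'(s)$ and $\partial_t$. Hence the value $s-t(s)$ and the differential $\omega_s-dt$ form a compatible 1-jet along $z(s)$. Extend this jet to a smooth function of $z$, and add $t$. The resulting function $\sigma_0$ satisfies
$$
\partial_t\sigma_0=1,\qquad\sigma_0(\gamma(s))=s,\qquad d\sigma_0(\gamma(s))=\omega_s .
$$
We make it positive on $\mathcal X$, working over small open sets of $z$-space.

- Away from the projected arc, add a large constant.
- Near $z(s_0)$ with $s_0>0$, compose $\sigma_0$ with an increasing diffeomorphism of $\mathbb R$ that is the identity near $s_0$ and is positive on $\sigma_0(\mathcal X)$.
- Near $z(0)$, the function $\sigma_0$ is already positive on $\mathcal X$, by the choice of sign and compactness.

A partition of unity in $z$ gives a function $\sigma$ that is positive on $\mathcal X$ and equals $\sigma_0$ near $\gamma$. On each line $z=\text{const}$ it is an increasing diffeomorphism onto $\mathbb R$.

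Let $k(y,s)=w(s)+K(s)(y-y(s))$, extended smoothly to $s\in\mathbb R$. Take $(\sigma,\ w^\perp-k^\perp(y,\sigma))$ as the new fiber coordinates. At $\gamma(s)$ they equal $se_1$, and their differential annihilates the graph of $K(s)$. ∎

### 4.2 Preparing the periodic function

Let $\mathcal C_\epsilon(y)$ be the convex cone, including $0$, generated by the vectors $F(y,w)+\xi$ with $w\in\mathbb R^m$ and $\|\xi\|\le\epsilon$. A covector $p$ is negative on some element of this cone exactly when $h_\epsilon(y,w,p)<0$ for some $w$.

The next lemma prescribes a PCLF near its minimum. It is an instance of the problem of uniting a local and a global controller [22].

**Lemma 2.** *Suppose there is an $\epsilon$-PCLF for $\bar y$ on $\mathcal K$. Let $\rho$ be a positive definite quadratic form in $y-\bar y$. Suppose that a smooth field $X_0(y)\in\mathcal C_\epsilon(y)$, defined near $\bar y$, satisfies $\nabla\rho^\top X_0<0$ off $\bar y$. Then some $\epsilon$-PCLF on $\mathcal K$ equals $\rho$ near $\{\bar y\}\times\mathbb T$.*

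*Proof.* By (5) and a partition of unity, there is a smooth $X(y,\theta)\in\mathcal C_\epsilon(y)$ on $\{0<W<c\}$ with $\partial_\theta W+\nabla_yW^\top X<0$. Locally one takes $X=0$ or a large multiple of $F(\cdot,w)+\xi$.

Choose $r_1>0$ so that $\{\rho\le2r_1\}$ lies in the domain of $X_0$ and $W<c$ over it. Then choose $a,r_0>0$ with
$$
\{\rho\le2r_0\}\times\mathbb T\subset\{W<a\},\qquad\{W\le a\}\subset\{\rho<r_1\}\times\mathbb T.
$$
Let $c'\in(a,c)$ exceed $W$ over $\mathcal K\cup\{\rho\le2r_1\}$. For $j=0,1$, let $Y_j$ be a smooth convex combination of $X_0$ and $X$ that equals $X_0$ on $\{\rho\le r_j\}$ and $X$ on $\{\rho\ge2r_j\}$.

Set $\theta=t$. Every time-dependent convex combination of $Y_0$ and $Y_1$ keeps $\{W\le c'\}$ forward invariant and equals $X_0$ on $\{\rho\le r_0\}$. Consider the following cycle.

1. Use $Y_0$ until all of $\{W\le c'\}$ has entered $\{W\le a\}$.
2. Pass smoothly to $Y_1$, so quickly that the solutions stay in $\{\rho<r_1\}$.
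3. Use $Y_1$ until they have all entered $\{\rho\le r_0\}$, then pass smoothly back to $Y_0$.

Repeat the cycle with a period in $2\pi\mathbb N$. The resulting field makes $\bar y$ asymptotically stable and attracts $\mathcal K$ from every initial time. Since $\mathcal C_\epsilon$ is a cone, we may rescale its period to $2\pi$. Let $W_1$ be the function given by (F1).

Choose $a_1>0$ with $\{W_1\le a_1\}\subset\{\rho<r_0/2\}\times\mathbb T$. Let $\alpha_0$ be smooth and nondecreasing, equal to the identity on $[0,r_0/2]$ and constant on $[r_0,\infty)$. Let $\alpha_1$ be smooth and unbounded, zero on $[0,a_1]$, with positive derivative beyond $a_1$. Then $\alpha_0(\rho)+\alpha_1(W_1)$ has compact sublevel sets and equals $\rho$ near $\{\bar y\}\times\mathbb T$. Its derivative along the field is negative off that circle, which gives (5). ∎

Multiplying $W$ and $\rho$ by the same large constant, we obtain
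$$
W=\rho\ \text{ where }\rho\le6,\qquad W>6\ \text{ elsewhere}. \tag{7}
$$
We next arrange that, away from $\bar y$, an input is needed only near finitely many phases.

**Lemma 3.** *Let $W$ be an $\epsilon$-PCLF on $\mathcal K\supset\{\rho\le6\}$ satisfying (7). Let $w^0$ satisfy $h_\epsilon(y,w^0,\nabla\rho)<0$ for $0<\rho\le6$. Then there are constants $c_1<c_2$ and $\nu_0>0$, an integer $N$, distinct nonzero $t_0,\dots,t_k\in\mathbb T$, points $w^1,\dots,w^k$, and open sets $U_i\ni w^i$ for $0\le i\le k$, with the following property.*

*For every small $\tau>0$ there is a smooth $A$ on $\mathbb R^d\times\mathbb T$, equal to $\rho$ where $\rho\le2$ and positive elsewhere, with $A<c_1$ on $\mathcal K\times\mathbb T$ and $\{A\le c_2\}$ compact. At each point of $\{A\le c_2\}$, one of the following holds:*

- *(A1) for some $i$, $|N\theta-t_i|<\tau$ in $\mathbb T$ and $h_\epsilon(y,w,\nabla_yA)<0$ for all $w\in U_i$; moreover $\rho>4$ if $i\ge1$;*
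- *(A2) $\partial_\theta A\le-\nu_0$;*
- *(A3) $\rho<3$, $\partial_\theta A\le0$, and $\nabla_yA$ is a positive multiple of $\nabla\rho$.*

*Proof.* Let $a_0\ge0$ be a smooth function of $\rho$, supported in $2<\rho<6$ and positive for $3\le\rho\le5$.

The set $\{5\le W\le c,\ \partial_\theta W\ge0\}$ is compact. By (5), there are points $w^1,\dots,w^k$ and smooth functions $a_1,\dots,a_k\ge0$, compactly supported in $\{W>4\}$, whose sum is positive on this set and such that
$$
h_\epsilon(y,w^i,\nabla_yW)<0\quad\text{on }\operatorname{supp}a_i .
$$
This inequality also holds for $i=0$. After enlarging all the $a_i$ by a constant factor, there is $\nu_0>0$ with
$$
\textstyle\sum_i a_i-\partial_\theta W\ge2\nu_0\quad\text{on }\{3\le W\le c\}.
$$

Let $\beta$ be smooth on $\mathbb T$, with $|\beta|\le2\pi$ and $\beta'=-1$ outside $(-\tau,\tau)$. Fix distinct nonzero $t_i$ and set
$$
A=W+\frac1N\sum_{i=0}^k a_i\,\beta(N\theta-t_i).
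$$
Uniformly in $\tau$, the three quantities
$$
A-W,\qquad\nabla_y(A-W),\qquad\partial_\theta(A-W)-\textstyle\sum_i a_i\beta'(N\theta-t_i)
$$
are $O(1/N)$. So we can fix $N$ large and the $U_i$ small, independently of $\tau$, such that $h_\epsilon(y,w,\nabla_yA)<0$ on $\operatorname{supp}a_i$ for all $w\in U_i$.

If $a_i>0$ and $|N\theta-t_i|<\tau$ for some $i$, then (A1) holds. Otherwise $\sum a_i\beta'=-\sum a_i$. For large $N$ this gives (A2) where $3\le W\le c$. Where $W<3$ we have $A=\rho+N^{-1}a_0(\rho)\beta(N\theta-t_0)$, which gives (A3).

Finally, take $c_1<c_2<c$ with $W<c_1$ on $\mathcal K\times\mathbb T$. For large $N$ we have $A<c_1$ on $\mathcal K\times\mathbb T$, $A>c_2$ on $\{W=c\}$, and $A>0$ for $y\ne\bar y$. Extend $A$ from $\{W\le c\}$ to a smooth function that exceeds $c_2$ outside this set. ∎

### 4.3 Proof of Proposition 3

**Coordinates–** In case (a), choose $K(s)$ so that $v(s)=e_1$, and put $P(s)=I$.

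In case (b), choose a smooth $K(s)$ making $\partial_yF+\partial_wF\,K$ Hurwitz at $\gamma(s)$, for example the LQR gain. Let $P(s)\succ0$ solve the corresponding Lyapunov equation with right-hand side $-I$. Differentiating $F(\gamma(s))=0$ gives
$$
(\partial_yF+\partial_wF\,K)y'=-\partial_wF\,v .
$$
Thus $v(s)=0$ would imply $\gamma'(s)=0$, so $v(s)\ne0$.

In both cases, pass to the coordinates of Lemma 1 and put
$$
q_s(y)=(y-y(s))^\top P(s)(y-y(s)),\qquad\rho=q_1 .
$$
Then $h_\epsilon(y,se_1,\nabla q_s)<0$ for $y\ne y(s)$ near $y(s)$, uniformly in $s$. In case (a) this holds because $\|F\|<\epsilon$. In case (b), the Jacobian of $F(\cdot,se_1)$ at $y(s)$ is the Hurwitz matrix above, so the expression is even bounded by a negative multiple of $q_s$.

Let $\mathcal K$ be a compact neighborhood of $\mathcal Y\cup y([0,1])$ over which $W<c$. Apply Lemma 2, with $X_0=\bar y-y$ in case (a) and $X_0=F(\cdot,e_1)$ in case (b). Multiply $W$ and $P$ by a common large constant. Then (7) holds, every set $\{q_s\le6\}$ lies in $\mathcal K$, and
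$$
h_\epsilon(y,se_1,\nabla q_s(y))<0\quad\text{for }0<q_s(y)\le6,\ s\in[0,1]. \tag{8}
$$
Apply Lemma 3 with $w^0=e_1$.

**Placing the clock–** Write the points of $\mathbb R^m$ as $\zeta=(r\cos\theta,r\sin\theta,\zeta'')$, with $\zeta''\in\mathbb R^{m-2}$. The set $T=\{r=0\}\cup\mathbb R_{\ge0}e_1$ is closed and nowhere dense, and its complement is connected. The finitely many points $(\cos\theta,\sin\theta,0)$ with $N\theta=t_i$ lie outside $T$.

By (F2), a diffeomorphism $\Psi$, compactly supported off $T$, sends each of these points into the corresponding $U_i$. Fix $\tau$ so small that
$$
\Psi(\zeta)\in U_i\quad\text{if }|N\theta-t_i|<\tau,\ |r-1|<\tau,\ \zeta''=0, \tag{9}
$$
and let $A$ be the function of Lemma 3 for this $\tau$.

From now on we use the coordinates $(y,\zeta)$, where $w=\Psi(\zeta)$. In them, $\mathcal X$ is compact and misses $\{r=0\}$, and $\bar x=(\bar y,e_1)$. By (8) and compactness, there is $\delta\in(0,1/2)$ such that, for all $s\in[0,1]$,
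$$
\|\zeta-se_1\|\le3\delta,\ \ 1\le q_s(y)\le3\ \Longrightarrow\ h_\epsilon(y,\Psi(\zeta),\nabla q_s(y))<0. \tag{10}
$$

**The bowl–** Let $\vartheta(r,\cdot)$ be a smooth family of orientation-preserving diffeomorphisms of $\mathbb T$. We require $\vartheta=\theta$ when $r$ or $\theta$ is near $0$, and $\vartheta(r,\delta)=\pi$ for $r\ge\delta$. Such a family is obtained by interpolating lifts. Put
$$
\phi=r^2+1-2r\cos\vartheta(r,\theta).
$$
This is the squared distance to $e_1$, composed with a diffeomorphism of the plane that is the identity near $e_1$. So $e_1$ is its only critical point, and $0\le\phi\le(1+r)^2$. Since $\partial_\theta\phi=2r\sin\vartheta\,\partial_\theta\vartheta$, we have
$$
r\ge\delta,\ \partial_\theta\phi\ge0\ \Longrightarrow\ \theta\in[0,\delta];\qquad
r>1,\ \partial_\theta\phi=0\ \Longrightarrow\ \partial_r\phi>0. \tag{11}
$$
Fix $\nu>0$ with $\nu|\partial_\theta\phi|<\nu_0$ for $r\le2$.

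**The sombrero–** Let $\Phi(r)\ge(1+r)^2$ be a smooth function of $r^2$, with $\Phi'<0$ on $(0,1)$ and $\Phi'>0$ on $(1,\infty)$. Put
$$
L=\max_{\mathcal X}\big(\Phi+\|\zeta''\|^2\big).
$$
Since $\mathcal X$ misses the axis $\{r=0\}$, we can raise $\Phi$ near $r=0$ without changing $L$. We thus arrange that $\Phi\ge L+2$ on some interval $[0,r_0]$, with $0<r_0<1$.

**The energy–** Choose a smooth $s:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ for $r\ge1-\delta/2$, and satisfies $|s(r)-r|\le\delta$ on $[0,1]$. Put $Q(y,r)=q_{s(r)}(y)$. Choose the following smooth functions, the first three with values in $[0,1]$:

- $\chi$ is nonincreasing, equals $1$ on $[0,1]$, and vanishes on $[3/2,\infty)$;
- $\lambda(r)$ equals $1$ near $r=1$ and is supported in $|r-1|<\delta/2$;
- $\lambda_0(r)$ vanishes near $0$ and equals $1$ for $r\ge r_0$;
- $\Theta$ is nondecreasing, vanishes on $[0,c_1]$, and is at least $L+2$ on $[c_2,\infty)$.

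Set $B=\lambda A+(1-\lambda)Q$. For a large constant $\Lambda$, define the smooth function
$$
V=B+\nu\phi+\Lambda\Big[\chi(Q)\phi+(1-\chi(Q))\Phi+\|\zeta''\|^2+\lambda_0\,\Theta(A)\Big], \tag{12}
$$
and let $\Omega=\{V\le\Lambda(L+1)\}$. The bracket is sombrero-shaped in $\zeta$, except in the trench $\{Q<3/2\}$. This trench follows the arc from the valley to the top, and lowers the sombrero to the bowl.

**The sublevel set–** All terms in (12) are nonnegative. On $\mathcal X$ the bracket is at most $L$, so $V<\Lambda(L+1)$ there for large $\Lambda$.

On $\Omega$ the bracket is at most $L+1$. Since $\phi\le\Phi$, this bounds $\zeta$. Moreover, a point of $\Omega$ either has $Q<2$, and then $y\in\mathcal K$, or it satisfies
$$
Q\ge2,\qquad r>r_0,\qquad A<c_2. \tag{13}
$$
So $\Omega$ is compact, and it lies in a compact set independent of $\Lambda$.

**The descent condition–** Consider a point of $\Omega$ with $\nabla_\zeta V=0$. Then $\zeta''=0$.

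On the open set $\{Q<2\}$ we have $\Theta(A)=0$. We also have $B=Q$ there, because $\lambda\ne0$ implies $Q=\rho=A$. Thus
$$
V=Q+(\nu+\Lambda\chi(Q))\phi+\Lambda(1-\chi(Q))\Phi+\Lambda\|\zeta''\|^2\quad\text{on }\{Q<2\}. \tag{14}
$$
In this region $\nabla_yV=G\,\nabla_yQ$, with $G=1+\Lambda\chi'(Q)(\phi-\Phi)\ge1$. We verify (3) in three cases.

*Case $Q<1$.* Here $V=Q+(\nu+\Lambda)\phi+\Lambda\|\zeta''\|^2$. For large $\Lambda$, the point $\zeta$ must be close to the only critical point $e_1$ of $\phi$. Near that point $Q=\rho(y)$ does not depend on $\zeta$, so $\zeta=e_1$. Now (8) gives (3) unless $y=\bar y$.

*Case $1\le Q<2$.* If $r>\delta$, then $\partial_\theta V=0$ and (14) give $\partial_\theta\phi=0$, so $\theta\in[0,\delta]$ by (11). If $r>1$, then $\partial_rQ=0$, and (11) gives
$$
\partial_rV=(\nu+\Lambda\chi)\partial_r\phi+\Lambda(1-\chi)\Phi'>0,
$$
which is impossible. So either $r\le\delta$, or $r\le1$ and $\theta\in[0,\delta]$. In both situations $\|\zeta-s(r)e_1\|\le3\delta$, and (10) gives (3).

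*Case $Q\ge2$.* By (13), we have $\chi(Q)=0$ and $\lambda_0=1$ near the point. Hence $\partial_rV=\Lambda\Phi'(r)+O(1)$, with $r>r_0$. For large $\Lambda$ this forces $|r-1|<\min(\tau,\delta/2)$, with $\lambda=1$ nearby. So $Q=\rho$ and $B=A$ near the point. With $G=1+\Lambda\Theta'(A)\ge1$, we get
$$
\nabla_yV=G\,\nabla_yA,\qquad G\,\partial_\theta A+\nu\,\partial_\theta\phi=0 .
$$
The choice of $\nu$ excludes (A2). Under (A1), condition (3) follows from (9). Under (A3), we have $\partial_\theta\phi\ge0$, so $\theta\in[0,\delta]$ and $\|\zeta-e_1\|\le3\delta$. Since $2\le\rho<3$, condition (3) then follows from (10) with $s=1$.

**The minimum–** Near $\bar x$,
$$
V=\rho(y)+(\nu+\Lambda)\big((\zeta_1-1)^2+\zeta_2^2\big)+\Lambda\|\zeta''\|^2 ,
$$
so $\bar x$ is a nondegenerate minimum. If $\epsilon=0$, take $\dot\zeta=-\kappa(\zeta-e_1)$. For some $a,C>0$,
$$
\dot V\le-a\|y-\bar y\|^2+C\|y-\bar y\|\,\|\zeta-e_1\|-2\kappa\Lambda\|\zeta-e_1\|^2 .
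$$
This gives (4) for large $\kappa$. Hence $V$ is an $\epsilon$-energy for $\bar x$. ∎

## 5. Applications

### 5.1 Benchmarks

**A closed branch–** Let $d=1$, $m\ge2$, $F(x)=\cos\|x\|$ and $\|x^\star\|=\pi/2$. Each $F(y,\cdot)$ takes both signs, so $(y-y^\star)^2$ is a $0$-PCLF. The linearization is controllable if $w^\star\ne0$. Nevertheless, on the ball $\|x\|\le R$ with $\pi/2<R\le\pi$, Theorem 1 gives the least matching error $|\cos R|>0$. No choice of approximator can reduce it.

**Mechanical systems with friction–** Let $q=(q_a,q_u)\in\mathbb R^m\times\mathbb R^k$ and $H=\frac12p^\top M(q)^{-1}p+U(q)$. Consider
$$
\dot q=M^{-1}p,\qquad\dot p=-\nabla_qH-D(q)\dot q+(u,0).
$$
Here $y=(q,p_u)$ and $w=p_a$. The assignable equilibria are given by $p=0$ and $\nabla_{q_u}U=0$. Hence condition (ii) of Theorem 2 holds whenever (i) does.

Let $S(q)$ be the actuated $m\times m$ block of $M^{-1}$. Suppose that
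$$
\textstyle\sum_i\ell_i\,\partial S/\partial q_{u,i}\ \text{ is indefinite for all }q\text{ and all }\ell\in\mathbb R^k\setminus\{0\}. \tag{15}
$$
Such quadratic terms are the basis of vibrational control [3]. Under (15), Standing assumption 1 holds on every compact set, for arbitrary smooth $U$ and $D$. To see this, take
$$
W=\tfrac12\|q-q^\star\|^2+\tfrac12\|\ell\|^2,\qquad\ell=p_u+[M(q)(q-q^\star)]_u .
$$
If $\ell\ne0$, then $\nabla W^\top F$ is a quadratic polynomial in $p_a$ with indefinite leading part, so it takes negative values. If $\ell=0$, choose $p_a$ so that $p=-M(q)(q-q^\star)$. Then $\nabla W^\top F=-\|q-q^\star\|^2$.

For example, take a pendulum with bob mass $m_2$ whose pivot, of mass $m_1$, is driven in both directions of a vertical plane. The matrix $S$ has the distinct eigenvalues $1/m_1$ and $1/(m_1+m_2)$, and its eigenvectors rotate with the rod. So (15) holds. The upright equilibria form a plane, and the linearization is controllable along it, with or without viscous friction in the joint. Regarding the angle as a real variable, we obtain exact designs on arbitrarily large domains. These energies are not of kinetic-plus-potential form, so the dissipation condition of [12] does not constrain them.

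### 5.2 An algebraic test

**Proposition 4.** *Let $x^\star$ be stabilizable. Suppose there are subspaces $\operatorname{range}g=L_0\subsetneq\dots\subsetneq L_l=\mathbb R^n$ such that, for all $x$ and all $j<l$,*
$$
p\perp L_j,\ \ p\not\perp L_{j+1}\ \Longrightarrow\ \inf_{\xi\in L_j}p^\top f(x+\xi)<0. \tag{16}
$$
*Then Standing assumption 1 holds on every compact set.*

*Proof.* Let $\Sigma_j$ be the system on $L_j^\perp$ obtained by projecting $f$, with the $L_j$-component of $x$ as its input. By the Hautus test, each $\Sigma_j$ has a stabilizable linearization at $x^\star$. We show by descending induction that it has a $0$-PCLF on every compact set. For $j=l-1$, the squared distance to the target works by (16).

Assume the claim for $\Sigma_{j+1}$. Denote its state by $\eta$ and its input by $(z,w)\in(L_{j+1}\cap L_j^\perp)\times L_j$. Let $k_0(\eta)$ be an affine feedback stabilizing its linearization, with quadratic Lyapunov function $\rho$. Measuring the input from $k_0(\eta)$, apply Lemmas 2 and 3 with $w^0=0$. Take $\tau$ so small that the sets $\{|N\theta-t_i|\le\tau\}$ are disjoint.

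Let $\Gamma(\theta)$ be smooth and equal to $w^i$ on the $i$-th of these sets. Let $\alpha$ be smooth, zero on $[0,3]$ and equal to $1$ on $[4,\infty)$. By (A1)–(A3), the input
$$
(k_z,k_w)=k_0(\eta)+\alpha(\rho)\Gamma(\theta)
$$
gives $\nabla_\eta A^\top\dot\eta<0$ wherever $0<A\le c_2$ and $\partial_\theta A\ge0$.

Put $W'=A+a\|z-k_z(\eta,\theta)\|^2$, with $a>0$ so small that $W'<c_2$ over the prescribed compact set. The set $\{W'\le c_2\}$ is compact. Where $z\ne k_z$, condition (5) for $\Sigma_j$ follows from (16). Where $z=k_z$, the functions $W'$ and $A$ have the same differential, and (5) holds with the input $k_w$. ∎

Condition (16) holds for two large families.

- **Triangular systems.** These have the form $\dot x_i=f_i(x_1,\dots,x_{i+1})$, $\dot x_{l+1}=u$, with each $x_{i+1}\mapsto f_i$ surjective and possibly singular. Take $L_j$ to be the span of the last $j+1$ blocks. The stabilizers given for this class in [21] are time-periodic.
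- **Saturating quadratic systems.** Let $f$ have degree two, with leading term $\mathsf B(x,x)$ for a symmetric bilinear $\mathsf B$. Suppose that each $L_j$ is spanned by vectors $e$ with $\mathsf B(e,e)\in L_j$, and that $L_{j+1}\subset L_j+\operatorname{span}\mathsf B(L_j,L_j)$. For $p$ as in (16), the form $p^\top\mathsf B$ on $L_j$ is nonzero with zero diagonal, hence indefinite. Conditions of this type are used to prove controllability of Galerkin fluid models [2].

For both families, Theorem 1 applies whenever $m\ge2$ and $x^\star$ is stabilizable. Under (i) and (ii), Theorem 2 decides static stabilizability on $\mathcal X$.

### 5.3 Convex energies and single inputs

Let $d=1$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. Consider the disjoint closed sets
$$
S_1=(-\infty,2]\times\mathbb B,\qquad S_2=[1,4]\times(3e_1+\mathbb B),\qquad S_3=[3,\infty)\times\mathbb B .
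$$
Choose a smooth $F$ that equals $1$ outside these sets, equals $w_1$ near $(-\infty,0]\times\{0\}$, and takes a negative value on every fiber $y>0$. Let $x^\star=0$, and let $\mathcal X$ be a ball centered at $0$ with $S_2$ in its interior. Then $y^2$ is a $0$-PCLF and $\epsilon^\star=0$.

**Proposition 5.** *For $m\ge2$, this system has an exact design on $\mathcal X$. However, the matching error is at least $1$ for every design with $\Omega$ convex and $\nabla^2H_d\succ0$ on $\Omega$. For $m=1$, it is at least $1$ for every design.*

*Proof.* The first claim follows from Propositions 1 and 3(b), using an arc in $(-\infty,0]\times\{0\}$.

Consider now a design with error less than $1$, and let $e_y=(1,0)$. Wherever $\nabla H_d$ is a positive multiple of $e_y$ in $\Omega$, we have $F+\mu<0$ and hence $F<1$. Such points lie in the interior of $S_1\cup S_2\cup S_3$.

In the convex case, $H_d(y,\cdot)$ has a unique minimizer $k(y)$ for $0\le y\le5/2$. It is continuous, $k(0)=0$, and $\partial_yH_d(y,k(y))>0$ for $y>0$. So the graph of $k$ lies in $S_1\cup S_2\cup S_3$. Being connected, it lies in $S_1$, which is impossible at $y=5/2$.

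Let $m=1$. Then $\Omega$ is a closed disc, since $H_d$ has a single critical point there, a nondegenerate minimum. Choose $y_0\in(2,3)$ so that the line $y=y_0$ is transverse to $\partial\Omega$. Let $\Delta$ be a component of $\Omega\cap\{y\ge y_0\}$. It is a disc with convex corners.

On $\partial S_2$, the gradient of $H_d$ takes values in $\mathbb R^2\setminus\mathbb R_{\ge0}e_y$, which is homeomorphic to the plane. Extend these boundary values continuously to $S_2$ within that set. Let $Z$ be this extension on $S_2$, and $\nabla H_d$ elsewhere. Then $Z$ has no zero in $\Delta$, and it is nowhere an inward normal of $\Delta$, corners included.

For small $t>0$, send $x\in\Delta$ to the point of $\Delta$ nearest to $x-tZ(x)$. This map is continuous and has no fixed point, contradicting Brouwer's theorem. ∎

## 6. Conclusions

For systems with at least two constant input directions and a periodic control Lyapunov function for the unactuated part, the least IDA-PBC matching error on a compact convex domain is the mountain-pass value (6). It can be found by a path search, before any training. Under the additional hypotheses of Theorem 2, exact matching and static stabilization are both equivalent to the equilibrium branch leaving the domain. Input-convex architectures such as that of [23] can miss these solutions by a fixed margin.

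Our construction uses large gains and gives no bound on network size. We have not shown that Standing assumption 1 is necessary. It also remains open whether condition (ii) of Theorem 2 can be dropped, and whether the semiglobal designs can be made global.
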